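# Interior Convergence Rates of Monotone P-Splines: Lower Bounds for Higher-Order Difference Penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

Raising the order of a difference penalty improves the interior convergence rate of an unconstrained P-spline wherever the regression function is smooth enough. This paper shows that the monotone constraint limits this improvement and can reverse it. We consider splines of degree $p\ge1$ with nondecreasing coefficients, equally spaced knots and design points, and Gaussian noise. The loss is the $L_2$ error on a fixed union $I$ of two interior intervals. The regression function is nondecreasing, has $2m$ bounded derivatives near $I$, and has Hölder exponent $\alpha$ on $[0,1]$.

For penalty order $m\ge2$ and $0\le\alpha\le m$, the best worst-case rate is exactly $n^{-(\alpha+1)/(2\alpha+3)}$. This holds even if an oracle that sees the data chooses the penalty parameter and the number of knots (at most $n/(p+1)$). In particular, one fixed function with a single jump away from $I$ holds all these estimators to the rate $n^{-1/3}$. On the same classes, the first-order penalty attains $n^{-2/5}$, which is sharp for $\alpha\le1$, and the unconstrained P-spline attains $n^{-2m/(4m+1)}$.

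## 1 Introduction

Monotone response curves often combine smooth stretches with plateaus and abrupt transitions. One expects a good estimator to be accurate on a smooth stretch regardless of a transition some distance away. We examine this expectation in the model
$$y_i=f(x_i)+\sigma z_i,\qquad x_i=i/n,\qquad i=1,\dots,n,$$
where $f:[0,1]\to\mathbb R$ is nondecreasing, $\sigma>0$, and the $z_i$ are independent standard normal variables.

The P-splines of Eilers and Marx [3] are made monotone by ordering their coefficients. Shen and Wang [10] studied this estimator under the first-order difference penalty, following related work on smoothing splines [9]. For globally smooth $f$ they obtained the interior rate $n^{-2/5}$ for every spline degree. They conjectured that a higher-order penalty would improve the rate [10, Subsection 5.2].

The unconstrained theory supports the conjecture, since a penalty of order $m$ acts like a kernel of order $2m$ [13, 14]. Under shape constraints, optimal global rates for smoothing splines are given in [6], and sup-norm stability of unpenalized B-spline estimators in [5]. Global error bounds for monotone cubic splines appear in [12], and applications of constrained P-splines in [4]. To our knowledge, no earlier result determines how roughness in one place affects a constrained fit in another.

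The effect has a simple source. When $m\ge2$, adding an increasing linear function to the fit $\hat f$ is feasible and does not change the penalty. Optimality therefore gives
$$\sum_i(\hat f(x_i)-y_i)(x_i-\tfrac12)\ge0.$$
Suppose the data form a step at $1/2$. Rounding off the step contributes negatively to this sum, so the fit must overshoot somewhere. An unconstrained fit can return to the data within a few bandwidths. A monotone fit cannot return.

Two difficulties arise in turning this observation into a rate. The size of the overshoot must be found without a closed form for the estimator, and the argument must cover all tuning parameters at once. The contributions of the paper, in the setting of the abstract, are as follows.

- For $m\ge2$, the lower bound $n^{-(\alpha+1)/(2\alpha+3)}$ holds with probability tending to one, simultaneously for all admissible tuning parameters (Theorem 4.1). No finite amount of additional smoothness near $I$ removes it. For $\alpha=0$, the least favorable function does not depend on $n$.

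- This bound is attained for $0\le\alpha\le m$ (Theorem 4.2). Thus the interior rate corresponds to exactly one derivative more than the *global* smoothness. The main tool is a uniform bound on cumulative residuals (Theorem 3.1).

- The first-order penalty attains $n^{-2/5}$ on $I$ for every bounded nondecreasing $f$ that is twice continuously differentiable near $I$. In the worst case over our classes, a higher-order penalty is therefore better if $\alpha>1$, no better if $\alpha=1$, and polynomially worse if $\alpha<1$.

The phenomenon resembles the pollution effect of finite element analysis [11], and our use of cutoff functions follows the interior estimates of that field [8]. The bound on cumulative residuals is in the spirit of Marshall's lemma [7].

Section 2 defines the estimator and derives its optimality conditions. Section 3 bounds the cumulative residuals, and Section 4 proves the lower and upper bounds. Examples and limitations are given in Section 5, and conclusions in Section 6.

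## 2 Problem Formulation and Optimality Conditions

Fix integers $p,m\ge1$. A pair $(K,\lambda^*)$ is *admissible* if $K$ is an integer with $1\le K\le n/(p+1)$ and $\lambda^*\ge0$. Put $N=K+p$. For $k=1,\dots,N$, let $B_k$ be the uniform B-spline of degree $p$ supported on $[(k-p-1)/K,\,k/K]$. Its center is $t_k=(k-\frac{p+1}2)/K$. Write $f_b=\sum_kb_kB_k$ on $[0,1]$.

The monotone P-spline estimator is $\hat f=f_{\hat b}$, where $\hat b$ minimizes
$$\sum_{i=1}^n\big(y_i-f_b(x_i)\big)^2+\lambda^*\sum_k(\Delta^mb_k)^2\quad\text{subject to } b_1\le\dots\le b_N,\tag{1}$$
and $\Delta b_k=b_{k+1}-b_k$. The unconstrained estimator is denoted by $\tilde f=f_{\tilde b}$.

We use the scaled notation
$$\partial=K\Delta,\qquad\langle v,w\rangle=\frac1K\sum_kv_kw_k,\qquad(g_1,g_2)_n=\frac1n\sum_ig_1(x_i)g_2(x_i),$$
with associated norms $\|\cdot\|$ and $\|\cdot\|_n$. Vectors are multiplied entrywise. An interval $J$ of indices has *length* $|J|=\#J/K$. The quantities $\|\partial^jv\|_J$ and $\max_J|\partial^jv|$ involve only differences formed from entries indexed by $J$.

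Dividing (1) by $n$ gives $\|y-f_b\|_n^2+\mu\|\partial^mb\|^2$. The scaled penalty and the effective bandwidth are
$$\mu=\frac{\lambda^*}{nK^{2m-1}},\qquad h=\max\{\mu^{1/(2m)},K^{-1}\}.$$

The constants $c,C$ and those implied by $\lesssim$ and $\asymp$ are positive. They may depend on $m,p,\alpha,\sigma$ and on fixed auxiliary functions, but not on $n$, $K$, $\lambda^*$ or the noise. Considering the two possible values of $h$ shows that
$$h^m\|\partial^mv\|_J\lesssim\mu^{1/2}\|\partial^mv\|_J+\|v\|_J.\tag{2}$$

We use standard properties of uniform B-splines [1]. They are nonnegative and log-concave, and they sum to one. For $j\le p$, the sum $\sum_k(t_k-x)^jB_k(x)$ is independent of $x$, and it vanishes for $j=1$. The derivative $f_v'$ has B-spline coefficients $\partial v$. On each knot interval $A_j=((j-1)/K,j/K]$,
$$\frac1K\sum_{k=j}^{j+p}v_k^2\asymp\int_{A_j}f_v^2\asymp\frac1n\sum_{x_i\in A_j}f_v(x_i)^2.\tag{3}$$
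The second relation is the equivalence of norms on polynomials, since $A_j$ contains at least $p+1$ equally spaced design points. Consequently (1) has a unique solution, and $\pi_k:=(1,B_k)_n\asymp1/K$.

Define the *cumulative residuals* and the maximal noise sum by
$$u_k=(y-\hat f,\,B_1+\dots+B_k)_n,\quad u_0=0,\qquad W=\max_{j\le n}\Big|\frac\sigma n\sum_{i\le j}z_i\Big|.$$
Doob's inequality gives $\mathbb EW^2\le4\sigma^2/n$. The following lemma is the order-$m$ form of the complementarity conditions in [10].

**Lemma 2.1.** *We have $u_N=0$ and $(\hat f-y,f_v)_n=\langle u,\partial v\rangle$ for all $v\in\mathbb R^N$. The linear functional*
$$L(w)=\langle u,w\rangle+\mu\langle\partial^m\hat b,\partial^{m-1}w\rangle,\qquad w\in\mathbb R^{N-1},$$
*satisfies*
$$L(w)\ge0\ \text{ for all }w\ge0,\qquad L(\xi\,\partial\hat b)=0\ \text{ for all }\xi.\tag{4}$$

*Proof.* Adding a constant to $b$ affects neither the constraint nor the penalty, so $u_N=0$. Summation by parts gives the identity. The derivative of the scaled objective in direction $v$ is therefore $2L(\partial v)$. Write $L(w)=\langle\nu,w\rangle$. Optimality under the constraint $\partial b\ge0$ means $0\le\nu\perp\partial\hat b\ge0$, which gives (4). $\square$

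The function $B_1+\dots+B_k$ is nonincreasing with values in $[0,1]$. Hence $Z_k:=(\sigma z,B_1+\dots+B_k)_n$ satisfies $|Z_k|\le W$. It follows that
$$|(\sigma z,f_v)_n|\le W\Big(|v_N|+\sum_k|\Delta v_k|\Big),\tag{5}$$
$$|u_k-u_l|\le C|t_k-t_l|\,\|\hat f-f\|_\infty+2W.\tag{6}$$

Finally, let $\|f\|_{C^0}=\sup|f|$, with no continuity required. For $\alpha=j+\beta$ with an integer $j\ge0$ and $0<\beta\le1$, let $\|f\|_{C^\alpha}$ be $\sum_{i\le j}\|f^{(i)}\|_\infty$ plus the $\beta$-Hölder constant of $f^{(j)}$ on $[0,1]$.

## 3 Uniform Bound on Cumulative Residuals

A *window* is an interval of $H=2m\lceil Kh\rceil$ indices, so its length is of order $h$. Put
$$\rho=\|\hat f-f\|_\infty+h^{m-1/2}\max_{J\text{ a window}}\|\partial^m\hat b\|_J.$$

**Theorem 3.1.** *Let $0\le\alpha\le m$. There is $h_0>0$ such that the following hold for every nondecreasing $f$ with $\|f\|_{C^\alpha}\le1$, every admissible pair with $h\le h_0$, and every noise vector.*

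(a) $\max_k|u_k|+h\rho\lesssim h^{\alpha+1}+hK^{-1}+W$.

(b) *If $m=1$, then $-\mu(\partial\hat b)_k\le u_k\le C(K^{-1}+W)$ for $1\le k<N$.*

The proof has three steps. Subsection 3.1 shows that, up to lower-order terms, distant data enter the local error only through $u$. Subsection 3.2 bounds $u$ by $h\rho+W$. The idea is that the fit is nearly flat wherever $u$ is large, so $u$ is nearly convex there and cannot have a high peak. Subsection 3.3 combines the two estimates on an interval many bandwidths long.

### 3.1 A Local Energy Inequality

**Lemma 3.1.** *Let $J\subset J'$ be index intervals with $\#J\ge m$ and $|J'|\le C|J|$. Put $d=|J|$. For $0\le j<m$,*
$$d^{j+1/2}\max_{J'}|\partial^jv|\lesssim\|v\|_J+d^m\|\partial^mv\|_{J'}.$$

*Proof.* Let $q$ be the polynomial sequence of degree less than $m$ that agrees with $v$ at the first $m$ indices of $J'$. Repeated summation and the Cauchy–Schwarz inequality give
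$$d^{j+1/2}\max_{J'}|\partial^j(v-q)|\lesssim d^m\|\partial^mv\|_{J'}.$$
Equivalence of norms on polynomials gives $d^{j+1/2}\max_{J'}|\partial^jq|\lesssim\|q\|_J$. Now use $\|q\|_J\le\|v\|_J+\|v-q\|_J$. $\square$

Let $J$ have more than $m$ elements and length $\delta$. A *cutoff for $J$* is a sequence $\zeta_k=\zeta(t_k)$ with two properties. First, $0\le\zeta\le1$ and $|\zeta^{(j)}|\le C\delta^{-j}$ for $j\le m$. Second, $\zeta_k=0$ whenever $k$ is within $m+p$ of $\{1,\dots,N\}\setminus J$. We always write $\varphi=\zeta^m$ and $\chi=\varphi^2$.

**Lemma 3.2.** *Let $Te$ denote either $\partial^{m-1}(\chi\partial e)$ or $\partial^m(\chi e)$. Then*
$$\langle\partial^me,Te\rangle\ge\tfrac12\|\varphi\partial^me\|^2-C\delta^{-2m}\|e\|_J^2,\qquad\|Te\|\lesssim\|\varphi\partial^me\|+\delta^{-m}\|e\|_J.$$

*Proof.* Put $\omega_k=\zeta_k+(K\delta)^{-1}\le2$. Then $\omega_k\asymp\omega_l$ if $|k-l|\le m$ or $|t_k-t_l|\le c\delta\omega_k$. Also $|\partial^i\chi|\lesssim\delta^{-i}\omega^{2m-i}$ for $i\le m$. The discrete Leibniz rule yields
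$$|Te-\chi\partial^me|_k\lesssim\omega_k^m\sum_{j<m}\delta^{j-m}\omega_k^j\,|\partial^je|_{k+m-j}.$$
The left side vanishes unless $k,\dots,k+m\in J$. Moreover,
$$\|\omega^m\partial^me\|_J\lesssim\|\varphi\partial^me\|+\delta^{-m}\|e\|_J.$$
By Young's inequality, it thus suffices to prove, for $j<m$ and small $\epsilon>0$, that
$$\delta^j\|\omega^j\partial^je\|_J\le C\epsilon\,\delta^m\|\omega^m\partial^me\|_J+C_\epsilon\|e\|_J.\tag{7}$$

If $\epsilon K\delta\omega_k<m$, then $(\delta\omega_k)^j|\partial^je|_k\le C_\epsilon\max_{k\le l\le k+j}|e_l|$. Otherwise, choose an interval $J_k\subset J$ of $\lfloor\epsilon K\delta\omega_k\rfloor$ indices containing $k,\dots,k+j$. Lemma 3.1 gives
$$(\delta\omega_k)^{2j}|\partial^je|_k^2\lesssim|J_k|^{-1}\Big(\epsilon^{-2j}\|e\|_{J_k}^2+\epsilon^2\delta^{2m}\|\omega^m\partial^me\|_{J_k}^2\Big).$$
Intervals $J_k$ that contain a given index $l$ have comparable lengths, so $\sum_{k:\,l\in J_k}(K|J_k|)^{-1}\le C$. Summing over $k$ proves (7). $\square$

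**Lemma 3.3.** *Let $s\in\mathbb R^N$, $e=\hat b-s$ and $Te=\partial^{m-1}(\chi\partial e)$. Suppose $|f_s-f|\le\eta$ on the support of every $B_k$ with $\chi_k\ne0$. Put*
$$E^2=\|\varphi e\|^2+\mu\|\varphi\partial^me\|^2,\qquad\kappa=(K\delta)^{-1}+\mu^{1/2}\delta^{-m}.$$
*Then*
$$\begin{aligned}cE^2\le{}&L(\chi\partial e)+(\sigma z,f_{\chi e})_n-\mu\langle\partial^ms,Te\rangle\\&+C\Big[\delta\eta^2+\kappa^2\|e\|_J^2+\delta^{-1}\|u\|_J\big(\|\varphi e\|+(K\delta)^{-1}\|e\|_J\big)\Big].\end{aligned}\tag{8}$$
*For $e=\tilde b-s$ and $Te=\partial^m(\chi e)$, the same inequality holds with the terms involving $L$ and $u$ deleted.*

*Proof.* Since $(\chi\partial e)_k=\partial(\chi e)_k-(\partial\chi)_ke_{k+1}$, Lemma 2.1 gives
$$L(\chi\partial e)=(f_e+f_s-f-\sigma z,\,f_{\chi e})_n+\mu\langle\partial^me+\partial^ms,Te\rangle-\frac1K\sum_ku_k(\partial\chi)_ke_{k+1}.$$
We bound the last sum using $|\partial\chi|_k\lesssim\delta^{-1}(\varphi_{k+1}+(K\delta)^{-1})$. Next, by symmetry and (3),
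$$(f_e,f_{\chi e})_n=\|f_{\varphi e}\|_n^2+\tfrac12\sum_{k,l}(B_k,B_l)_n(\varphi_k-\varphi_l)^2e_ke_l\ge c\|\varphi e\|^2-\frac{C\|e\|_J^2}{(K\delta)^2}.$$
Also $|(f_s-f,f_{\chi e})_n|\lesssim\delta^{1/2}\eta\|\varphi e\|$. Lemma 3.2 and Young's inequality now give (8). For $\tilde b$, apply the same estimates to the normal equation
$$(\tilde f-y,f_{\chi e})_n+\mu\langle\partial^m\tilde b,\partial^m(\chi e)\rangle=0.\qquad\square$$

**Remark 3.1.** By (4), $L(\chi\partial e)=-L(\chi\partial s)$, which is nonpositive if $\chi\partial s\ge0$.

Suppose that $\delta\asymp1$, that $\zeta$ is supported in a fixed compact subset of $(0,1)$, and that $K$ is large. If $\partial^{2m-1}s$ and $\partial^{2m}s$ are bounded near the support, then $m$ summations by parts give, for either choice of $T$,
$$|\langle\partial^ms,Te\rangle|\lesssim\|\varphi e\|+K^{-1}\|e\|_J.\tag{9}$$

### 3.2 Peaks of the Cumulative Residuals

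**Proposition 3.1.** *Let $f$ be nondecreasing and $h$ sufficiently small. Then $\max_k|u_k|\lesssim h\rho+W$. If $m=1$, then also $\max_ku_k\lesssim K^{-1}\rho+W$.*

*Proof.* Given $k$, choose a sampled smooth bump $w\ge0$ supported within $O(h)$ of $t_k$, with $\langle1,w\rangle=1$ and $\|\partial^{m-1}w\|\lesssim h^{1/2-m}$. Since $L(w)\ge0$ and $\mu\le h^{2m}$, we have $\langle u,w\rangle\ge-Ch\rho$. By (6), $u_k\ge-C(h\rho+W)$.

For the upper bound, suppose that
$$P:=\max_ku_k=u_{k_*}>\Lambda(h\rho+W),$$
where $\Lambda$ is a large constant. Let $k_1<k_*<k_4$ be the nearest indices at which $u\le P/2$. Let $k_2<k_*<k_3$ be the nearest indices at which $u\le3P/4$. By (6) and $u_0=u_N=0$, consecutive members of the list $0,k_1,k_2,k_*,k_3,k_4,N$ differ by at least $c\Lambda Kh$.

Put $d(t)=\min(t-t_{k_1},t_{k_4}-t)$. Mollifying $(d-h)_+$ at scale $h$ and sampling at the $t_k$ gives a vector $\xi$ with
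$$(d(t_k)-2h)_+\le\xi_k\le d(t_k)_+,\qquad|\partial^j\xi|\lesssim h^{1-j}\quad(1\le j\le m).$$
We estimate $G=\langle\xi,\partial\hat b\rangle$ from both sides.

*Lower estimate of $G$.* Let $F_k=(f,B_k)_n/\pi_k$ and $\hat F_k=(\hat f,B_k)_n/\pi_k$. Log-concavity gives the $B_k$ a monotone likelihood ratio, so both sequences are nondecreasing. Furthermore,
$$\hat F_{k+1}-\hat F_k\le\sum_{|l-k|\le p}\Delta\hat b_l.$$

Interpolate $u_k-Z_k$ linearly at the nodes $\tau_k=\pi_1+\dots+\pi_k$. The slopes of this interpolant are $F_k-\hat F_k$. At $\tau_{k_*}$, it exceeds its chord over $[\tau_{k_2},\tau_{k_3}]$ by at least $P/4-2W$. The convex part, which has slopes $F_k$, lies below its own chord. Therefore
$$P/4-2W\le\sum_{k_2<k<k_3}\min(\tau_k-\tau_{k_2},\tau_{k_3}-\tau_k)\sum_{|l-k|\le p}\Delta\hat b_l\ \lesssim\ G.\tag{10}$$
Thus $G\gtrsim P$ for large $\Lambda$.

*Upper estimate of $G$.* Put $Y=\partial^{m-1}(\xi\partial\hat b)-\xi\partial^m\hat b$. Since $u>P/2$ wherever $\xi>0$, the identity $L(\xi\partial\hat b)=0$ gives
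$$\tfrac12PG+\mu\langle\xi,(\partial^m\hat b)^2\rangle\le\mu|\langle\partial^m\hat b,Y\rangle|.\tag{11}$$
Here $Y$ is supported in $\{k_1-m,\dots,k_4-1\}$, and
$$|Y_k|\lesssim\sum_{j=1}^{m-1}h^{1+j-m}|\partial^j\hat b|_{k+m-j}.$$

Divide this set of indices into blocks of between $H$ and $2H$ consecutive indices. For a block $J$, put
$$r_J=\sum_{k\in J}\Delta\hat b_k,\qquad q_J^2=\frac1K\sum_{k\in J}(\partial^m\hat b)_k^2\lesssim h^{1-2m}\rho^2.$$
Lemma 3.1, applied to $\hat b$ minus its first value on $J$, gives $|Y|\lesssim h^{1-m}(r_J+h^{m-1/2}q_J)$ on $J$. So $J$ contributes at most
$$C_1(h^2\rho\,r_J+\mu hq_J^2)$$
to the right side of (11).

Call $J$ *inner* if $\xi\ge C_1h$ on $J$. The inner blocks contribute at most $h\rho G+\mu\langle\xi,(\partial^m\hat b)^2\rangle$ in total.

There are $O(1)$ other blocks. For large $\Lambda$, each lies within $O(h)$ of an inner block $J_*$. Lemma 3.1, with $J_*$ as the smaller interval, gives $|Y|\lesssim h^{1-m}(r_{J_*}+\rho)$ on such a block. Its contribution is thus at most $Ch^2\rho(r_{J_*}+\rho)\lesssim h\rho G+h^2\rho^2$.

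Consequently $PG\lesssim h\rho G+h^2\rho^2$, with constants independent of $\Lambda$. Together with $G\gtrsim P>\Lambda h\rho$, this is impossible for large $\Lambda$.

Finally, let $m=1$ and suppose $P>\Lambda(K^{-1}\rho+W)$. The indices in the list above then differ by at least $c\Lambda$. By (4), $\Delta\hat b_l=0$ whenever $u_l>0$. Hence the double sum in (10) vanishes, and $P\le8W$, a contradiction. $\square$

### 3.3 Proof of Theorem 3.1

We use the following theorem of DeVore [2]. Let $f$ be nondecreasing and $j$ times continuously differentiable, with $j<m$. For every integer $\nu\ge1$, there is a nondecreasing spline $g$ of degree $m$ with simple knots $i/\nu$ such that
$$\|f-g\|_\infty\le C_m\nu^{-j}\omega(f^{(j)},1/\nu),$$
where $\omega$ is the modulus of continuity.

For $\alpha>0$, take $\nu=\lceil1/h\rceil$, so that $\|f-g\|_\infty\lesssim h^\alpha$. On each piece, $g$ is within $Ch^\alpha$ of a Taylor polynomial of $f$ of degree less than $m$. Markov's inequality then gives $|g^{(m)}|\lesssim h^{\alpha-m}$. For $\alpha=0$, take $g=0$. In both cases, $s_k=g(k/N)$ is nondecreasing and
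$$\|f_s-f\|_\infty+h^m\max|\partial^ms|\lesssim\eta:=h^\alpha+K^{-1}+W/h.$$

Put $e=\hat b-s$ and
$$M^2=h^{-1}\max_{J\text{ a window}}\big(\|e\|_J^2+h^{2m}\|\partial^me\|_J^2\big).$$
By Lemma 3.1, $\max|e|\lesssim M$. The variation of $e$ over a window is also $O(M)$, by Lemma 3.1 if $m\ge2$ and by the Cauchy–Schwarz inequality if $m=1$. Therefore $\rho\lesssim M+\eta$, and Proposition 3.1 gives $\max|u|\lesssim h(M+\eta)$.

Enlarge a maximizing window by $\Lambda h$ on each side, within $\{1,\dots,N\}$. For large $\Lambda$ with $\Lambda h\le1$, the resulting interval $J$ has length $\delta\asymp\Lambda h$. It admits a cutoff equal to one on the window, and then $hM^2\lesssim E^2$ by (2).

In (8), the term $L(\chi\partial e)$ is nonpositive. By (5), the noise term is $O(\Lambda WM)$. Lemma 3.2 gives
$$\mu|\langle\partial^ms,Te\rangle|\lesssim\delta^{1/2}\eta(E+\kappa\|e\|_J).$$
Finally,
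$$\kappa^2\|e\|_J^2\lesssim hM^2/\Lambda,\qquad\delta^{-2}\|u\|_J^2\lesssim h(M+\eta)^2/\Lambda.$$
After Young's inequality, (8) becomes
$$M^2\le C\Lambda^{-1}(M+\eta)^2+C\Lambda(\eta M+\eta^2),$$
with $C$ independent of $\Lambda$. Fix $\Lambda$ large and then $h_0$ small. We obtain $M\lesssim\eta$, which proves (a).

The lower bound in (b) follows from (4). The upper bound follows from Proposition 3.1, because $\rho\lesssim1+W/h$ and $Kh\ge1$. $\square$

## 4 Interior Convergence Rates of the Monotone P-Spline Estimator

Let
$$I=[\tfrac18,\tfrac38]\cup[\tfrac58,\tfrac78],\qquad I^*=[\tfrac1{16},\tfrac7{16}]\cup[\tfrac9{16},\tfrac{15}{16}].$$
Let $\mathcal F_\alpha$ consist of the nondecreasing $f$ with $\|f\|_{C^\alpha}\le1$ whose derivatives up to order $2m$ are continuous and bounded by one on $I^*$.

### 4.1 Lower Bounds

**Theorem 4.1.** *Let $\alpha\ge0$. Put $\gamma=\alpha+1$ if $m\ge2$, and $\gamma=\max(2,\alpha+1)$ if $m=1$. There are $c>0$ and $f_n\in\mathcal F_\alpha$ such that, when $f=f_n$,*
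$$\mathbb P\Big(\inf_{(K,\lambda^*)\text{ admissible}}\|\hat f-f_n\|_{L_2(I)}\ge c\,n^{-\gamma/(2\gamma+1)}\Big)\longrightarrow1.$$
*If $\alpha=0$, then $f_n$ can be taken to be one fixed function, infinitely differentiable except for a jump at $1/2$.*

To construct these functions, fix a nondecreasing $f_0\in C^\infty[0,1]$ with
$$f_0=0\ \text{ on }[\tfrac5{16},\tfrac{11}{16}],\qquad f_0'(x)=c_0\exp(x)\ \text{ on }[\tfrac18,\tfrac14]\cup[\tfrac34,\tfrac78].$$
Scale it so that $c_0>0$ and $2f_0\in\mathcal F_\alpha$. In this subsection,
$$f=f_0+aS,\qquad0<a\le1,$$
where $S$ is nondecreasing and equals $\operatorname{sgn}(x-\frac12)$ for $|x-\frac12|\ge\ell_0$, with $1/n\le\ell_0\le1/16$. The constants below do not depend on $a$, $S$ or $\ell_0$. Put
$$R=\|\hat f-f\|_{L_2(I)}+W.$$

The first lemma shows that an accurate fit has small cumulative residuals on $I$. The second uses this to rule out large bandwidths, and the third rules out small ones.

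**Lemma 4.1.** *If $R$ is sufficiently small, then $K^{-p-1}+\mu\lesssim R$, and $|u_k|\lesssim R$ whenever $\operatorname{supp}B_k\subset I$.*

*Proof.* We treat the left component of $I$; the right one is handled in the same way. Let $U=[\frac18,\frac14]$. The $L_2(U)$ distance from the exponential function to piecewise polynomials of degree $p$ on our knots is at least $cK^{-p-1}$. Hence $K^{-p-1}\lesssim R$, and in particular $K$ is large.

On each knot interval contained in $I$, $f$ is within $CK^{-p-1}$ of a polynomial of degree $p$. By (3),
$$\frac1n\sum|\hat f(x_i)-f(x_i)|\lesssim R,\tag{12}$$
where the sum runs over the design points in these intervals. So there is a number $\bar u$ such that $u_k=\bar u+O(R)$ whenever $\operatorname{supp}B_k\subset[\frac18,\frac38]$.

The moment identities of Section 2 give
$$\sum_k\exp(t_k)B_k(x)=\exp(x)\big(c_K+O(K^{-p-1})\big),\qquad c_K\to1.$$
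With a suitable additive constant, the vector $s_k=\text{const}+(c_0/c_K)\exp(t_k)$ therefore satisfies $|f_s-f|\lesssim R$ on $U$. Put $e=\hat b-s$ and $J=\{k:\operatorname{supp}B_k\subset U\}$. Then $\|e\|_J\lesssim R$ by (3).

Fix a smooth $\zeta$ supported in the interior of $U$ and equal to one on its middle half $U'$. By (8) and Remark 3.1,
$$0\le L(\chi\partial s)\le(\sigma z,f_{\chi e})_n+C(R+\mu+|\bar u|)R.\tag{13}$$
Since $\hat b$ is monotone and $\|e\|_J\lesssim1$, $\hat b$ is bounded near the support of $\chi$. Thus the variation of $\chi e$ is $O(1)$, and the noise term in (13) is $O(R)$ by (5).

Sample two fixed smooth bumps with disjoint closed supports in $U'$. This gives vectors $w^1,w^2\ge0$, which we normalize by $\langle1,w^i\rangle=1$. As $w^i\le C\chi\partial s$, (4) and (13) imply
$$0\le L(w^i)\lesssim(1+\mu+|\bar u|)R.$$
On the other hand, summation by parts gives
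$$L(w^i)=\bar u+(-1)^{m-1}\mu g_i+O((1+\mu)R),$$
where $g_i$ is the $w^i$-weighted mean of $(\partial^{2m-1}s)_{k-m+1}$. These differences converge uniformly to $c_0\exp(t_k)$ as $K\to\infty$. Hence $g_1,g_2$ are bounded and $|g_1-g_2|\ge c$.

Solving the two relations for $\mu$ and $\bar u$ gives $\mu+|\bar u|\lesssim(1+\mu+|\bar u|)R$. For small $R$, this yields $\mu+|\bar u|\lesssim R$. $\square$

**Lemma 4.2.** *There is $\theta\in(0,1)$ with the following property. Suppose that $R$ is sufficiently small and $\ell_0\le\theta h$. Suppose also that either $m\ge2$, or $m=1$ and $\mu\le\theta h^2$. Then $R\gtrsim ah$.*

*Proof.* We may assume $R\le ah$. By Lemma 4.1, $h$ is as small as we wish. All constants below are independent of $\theta$.

We have $f=-a$ on $[\frac5{16},\frac38]$ and $f=a$ on $[\frac58,\frac{11}{16}]$. Monotonicity and the definition of $R$ therefore give
$$|\hat b_k|\le a':=a+CR\lesssim a\qquad\text{for }t_k\in[\tfrac13,\tfrac23].$$
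For these $k$, and for $x\in[0.34,0.66]$, define the nonnegative quantities
$$d_k=a'-\operatorname{sgn}(t_k-\tfrac12)\hat b_k,\qquad D(x)=a'-\operatorname{sgn}(x-\tfrac12)\hat f(x).$$

Fix a smooth, odd, nondecreasing $\psi$ with $\psi(t)=t$ on $[-1,1]$ and $\psi(t)=2$ for $t\ge3$. Let $\delta=\Lambda h$, where $\Lambda$ is a large constant to be chosen, and put $v_k=\psi((t_k-\frac12)/\delta)$. Let $v^\circ$ equal $v$ for $t_k\in[0.35,0.65]$ and vanish elsewhere. Then $f_{v^\circ}$ has the sign of $x-\frac12$ on its support, and it equals $(x-\frac12)/\delta$ for $|x-\frac12|\le\delta/2$. We estimate
$$A=(D,|f_{v^\circ}|)_n$$
from both sides.

*Upper estimate of $A$.* Truncating $v$ creates two jumps of size two. Both occur at indices where $|u_k|\lesssim R$ by Lemma 4.1. Hence, by Lemma 2.1 and (5),
$$\langle u,\partial v\rangle=(\hat f-f,f_{v^\circ})_n+O(R)\le-A+C(R+a\ell_0).\tag{14}$$

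Next, $\langle\partial^m\hat b,\partial^mv\rangle=\langle\hat b,g\rangle$, where $g_k=(-1)^m(\partial^{2m}v)_{k-m}$. The vector $g$ vanishes unless $\delta/2\le|t_k-\frac12|\le4\delta$, and $\mu|g|\lesssim\Lambda^{-2m}$.

The sum of $g$ on either side of $\frac12$ telescopes to a multiple of $\partial^{2m-1}v$ at the center, where $v$ is linear. Consequently
$$\frac1K\sum_k\operatorname{sgn}(t_k-\tfrac12)g_k=\begin{cases}0,&m\ge2,\\2/\delta,&m=1.\end{cases}\tag{15}$$
This identity is what separates the first-order penalty from all the others.

On the supports of the $B_k$ with $g_k\ne0$, we have $D=\sum_ld_lB_l$ and $|f_{v^\circ}|\ge1/4$. Since $\pi_k\gtrsim1/K$, it follows that
$$\mu\langle d,|g|\rangle\le C\Lambda^{-2m}A.$$
Fix $\Lambda$ so that the right side is at most $A/2$. Substituting $\hat b_k=\operatorname{sgn}(t_k-\frac12)(a'-d_k)$ and using (15), we find
$$\mu\langle\partial^m\hat b,\partial^mv\rangle\le A/2+C\theta ah.$$
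Because $L(\partial v)\ge0$, adding this to (14) gives
$$A\lesssim R+\theta ah.\tag{16}$$

*Lower estimate of $A$.* Within $[0.34,0.66]$, we have $|\hat f-f|\le D+CR$ for $|x-\frac12|\ge\delta/2$, and $|\hat f-f|\lesssim a$ otherwise. Sum the residuals starting from an index with $t_k$ near $0.36$, where $|u_k|\lesssim R$. With (16), this gives
$$|u_k|\lesssim R+A+a\delta\lesssim ah\qquad\text{for }|t_k-\tfrac12|\le2\delta.$$

Apply (8) on this index interval with $s=0$ and $\eta=a$, using a cutoff equal to one on $J_1=\{k:|t_k-\frac12|\le\delta\}$. The term $L(\chi\partial\hat b)$ vanishes. The noise term is $O(aW)$ by (5), and $W\le ah$. So every term on the right side of (8) is $O(a^2h)$, and
$$\mu\|\partial^m\hat b\|_{J_1}^2\lesssim a^2h.$$
By (2) and Lemma 3.1, $\|\partial\hat b\|_{J_1}\lesssim ah^{-1/2}$. Since $\hat f'$ has coefficients $\partial\hat b$, the Cauchy–Schwarz inequality yields
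$$\hat f(\tfrac12+t)-\hat f(\tfrac12-t)\le Ca(t/h)^{1/2},\qquad0<t\le\delta/2.$$

Choose $t=c_1h$ so that the right side is at most $a$. Then $\hat f(\frac12+t)\le a/2$ or $\hat f(\frac12-t)\ge-a/2$. By monotonicity, $D\ge a/2$ on $[\frac12+\frac t2,\frac12+t]$ or on its mirror image.

If $\theta\le c_1/4$, then $1/n\le t/4$, so this interval contains at least $nt/4$ design points. At each of them $|f_{v^\circ}|\ge t/(2\delta)$. Thus $A\gtrsim ah$. For small $\theta$, (16) now gives $R\gtrsim ah$. $\square$

**Lemma 4.3.** *Let $\ell=\ell_n\to0$ with $\ell\ge n^{-1/3}$, and put $r=(n\ell)^{-1/2}$. There are $\epsilon>0$ and events $\Omega_n$, depending only on the noise, with $\mathbb P(\Omega_n)\to1$. On $\Omega_n$, no admissible pair satisfies both $h\le\epsilon\ell$ and $R\le\epsilon r$.*

*Proof.* Note that $r\le\ell$ and $\ell r=(\ell/n)^{1/2}$. All constants below are independent of $\epsilon\in(0,1)$, and $n$ is large.

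Divide $[0,1]$ into equal cells of length $\ell'\in[\epsilon\ell,2\epsilon\ell]$. Let $O_j$ be the largest value of $|\sigma n^{-1}\sum z_i|$ over runs of consecutive design points in cell $j$. These variables are independent, and Doob's inequality gives $\mathbb EO_j^4\lesssim(\ell'/n)^2$. By Chebyshev's inequality, $\sum_jO_j^2\le C/n$ with probability tending to one.

On this event, summation by parts in each cell shows that every Lipschitz function $g$ satisfies
$$|(\sigma z,g)_n|\lesssim n^{-1/2}\Big(\|g\|_{L_2}^2/\ell'+\sum_j\operatorname{TV}_j(g)^2\Big)^{1/2},\tag{17}$$
where $\operatorname{TV}_j$ is the total variation on cell $j$.

We retain $s,e,\chi,U'$ from the proof of Lemma 4.1. Place $\asymp1/\ell$ disjoint copies of a fixed smooth bump, each of width $\ell$ and height $c\ell$, in the middle half of $U'$. Give each the sign of its empirical inner product with $z$, and call their sum $v(\cdot)$. For small $c$,
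$$|v'|\le c_0/2,\qquad|v^{(j)}|\lesssim\ell^{1-j}\quad(0\le j\le2m).$$
The inner products are independent centered normal variables with standard deviations of order $\ell(\ell/n)^{1/2}$. Hence, with probability tending to one,
$$(\sigma z,v)_n\gtrsim\ell r.\tag{18}$$
Let $\Omega_n$ be the intersection of these two events.

Suppose that $h\le\epsilon\ell$ and $R\le\epsilon r$ on $\Omega_n$. Then $K^{-1}\le\ell'$ and $R\le\ell'$. Put $\bar v_k=v(t_k)$. Since $\chi\partial s+\partial\bar v\ge0$, Lemma 2.1 gives
$$(\sigma z,f_{\bar v})_n\le L(\chi\partial s)+(\hat f-f,f_{\bar v})_n+\mu\langle\partial^m\hat b,\partial^m\bar v\rangle.$$

The second term is $O(\ell R)$ by (12). For the third, write $\hat b=s+e$ and sum by parts. It is $O(\mu\ell+\mu\ell^{1-2m}R)=O(\ell R)$, because $\mu\lesssim R$ and $\mu\le\ell^{2m}$. Using (13) and $\mu+|\bar u|\lesssim R$ for the first term, we obtain
$$(\sigma z,v)_n\le(\sigma z,v-f_{\bar v})_n+(\sigma z,f_{\chi e})_n+C\epsilon\ell r.\tag{19}$$

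The function $v-f_{\bar v}$ is $O(\ell')$ uniformly and has a bounded Lipschitz constant. By (17), its contribution is $O((\ell'/n)^{1/2})$.

For $g=f_{\chi e}$, we have $\|g\|_{L_2}\lesssim R$. On a cell meeting the support of $g$, $\operatorname{TV}_j(g)$ is at most $C\ell'$ plus the increase of $\hat b$ over the indices active on that cell. By monotonicity, this increase is at most the difference between the means of $\hat b$ over the two adjacent index intervals of length $\asymp\ell'$. Therefore
$$\operatorname{TV}_j(g)\lesssim\ell'+(\ell')^{-1/2}\|e\|_{J_j},$$
where $J_j\subset J$ consists of the indices within $C\ell'$ of the cell. The $J_j$ have bounded overlap, so
$$\sum_j\operatorname{TV}_j(g)^2\lesssim\ell'+R^2/\ell'\lesssim\ell'.$$
By (17), this contribution is also $O((\ell'/n)^{1/2})$.

Thus (19) gives $(\sigma z,v)_n\lesssim\sqrt\epsilon\,\ell r$. For small $\epsilon$, this contradicts (18). $\square$

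*Proof of Theorem 4.1.* Take $\ell=n^{-1/(2\gamma+1)}$, so that $r=\ell^\gamma$. Put $\ell_0=\theta\epsilon\ell$.

If $\alpha=0$, let $S(x)=\operatorname{sgn}(x-\frac12)$ and $a=\frac12$. If $\alpha>0$, let $S(x)=S_0((x-\frac12)/\ell_0)$ and $a=c\ell_0^\alpha$. Here $S_0$ is a fixed smooth nondecreasing function equal to the sign function outside $(-1,1)$. For small $c$ and large $n$, $f_n=f_0+aS$ belongs to $\mathcal F_\alpha$.

Work on $\Omega_n$, and consider any admissible pair with $R\le\epsilon r$. By Lemma 4.3, $h>\epsilon\ell$, and so $\ell_0\le\theta h$. There are two cases.

- If $m\ge2$, or if $m=1$ and $\mu\le\theta h^2$, Lemma 4.2 gives $R\gtrsim ah\gtrsim\ell^{\alpha+1}\ge r$.
- If $m=1$ and $\mu>\theta h^2$, Lemma 4.1 gives $R\gtrsim\mu\gtrsim\ell^2\ge r$.

Hence $R\gtrsim r$ on $\Omega_n$ for all admissible pairs. The variable $W$ does not depend on the pair, and $W=O_p(n^{-1/2})=o_p(r)$. The theorem follows. $\square$

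### 4.2 Matching Upper Bounds

**Theorem 4.2.** *For every deterministic admissible pair with $h$ sufficiently small, the following hold.*

(a) *If $m\ge2$ and $0\le\alpha\le m$, then*
$$\sup_{f\in\mathcal F_\alpha}\mathbb E\|\hat f-f\|_{L_2(I)}\lesssim(nh)^{-1/2}+h^{\alpha+1}+K^{-1}.$$

(b) *If $m=1$, then*
$$\sup_{f\in\mathcal F_0}\mathbb E\|\hat f-f\|_{L_2(I)}\lesssim(nh)^{-1/2}+h^2+K^{-1}.$$

(c) *For every $m\ge1$, the unconstrained estimator satisfies*
$$\sup_{f\in\mathcal F_0}\mathbb E\|\tilde f-f\|_{L_2(I)}\lesssim(nh)^{-1/2}+h^{2m}+K^{-1}.$$

*Proof.* Define
$$V^2=\sup_{v\ne0}\frac{(\sigma z,f_v)_n^2}{\|v\|^2+h^2\|\partial v\|^2}.$$
Relative to $\|v\|^2$, the form $\|\partial v\|^2$ has eigenvalues $4K^2\sin^2(\pi j/2N)\gtrsim j^2$, for $0\le j<N$. Expanding in its eigenvectors and using (3), we get
$$\mathbb EV^2\lesssim\frac1n\sum_{j\ge0}\frac1{1+h^2j^2}\lesssim\frac1{nh}.$$
Lemma 3.1, summed over windows, and (2) give $h\|\partial v\|\lesssim\|v\|+\mu^{1/2}\|\partial^mv\|$. By Lemma 3.2, when $\delta\asymp1$, the noise term in (8) is therefore at most $CV(E+h\|e\|_J)$.

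Take $s_k=f(t_k)$ for $t_k\in I^*$; the other entries play no role. Surround each component of $I$ by fixed intervals $I_1\subset\dots\subset I_{2m+1}\subset I^*$, with a positive margin at every inclusion. On these intervals $|f_s-f|\lesssim K^{-1}$. Put
$$J_i=\{k:t_k\in I_i\},\qquad E_i=\|e\|_{J_i}+\mu^{1/2}\|\partial^me\|_{J_i}.$$
The $L_2$ error on the component is $O(E_1+K^{-1})$.

Apply (8) and Remark 3.1 with a cutoff for $J_{i+1}$ that equals one on $J_i$. For $1\le i\le2m$, this gives
$$E_i\lesssim V+h^{2m}+K^{-1}+\|u\|_{J_{i+1}}+h\|e\|_{J_{i+1}}.\tag{20}$$

(a) By (3), $\|e\|_{J_2}\lesssim\rho+K^{-1}$. Theorem 3.1(a) and (20) give $E_1\lesssim V+W+h^{\alpha+1}+K^{-1}$.

(b) Theorem 3.1(b) gives $\|u\|_{J_{i+1}}\lesssim K^{-1}+W+h^2+hE_{i+1}$. (The last entry of $u$ on $J_{i+1}$ is compared with its neighbor by (6).) Hence
$$E_i\lesssim V+W+h^2+K^{-1}+hE_{i+1},\qquad i=1,2.$$
By Theorem 3.1(a), $E_3\lesssim1+\rho\lesssim1+W/h$. Two substitutions give $E_1\lesssim V+W+h^2+K^{-1}$.

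(c) For $e=\tilde b-s$, (20) holds without the term in $u$. Comparing $\tilde b$ with $b=0$ gives $\|e\|_{J_{2m+1}}\lesssim1+\|y\|_n$. After $2m$ substitutions, $E_1\lesssim V+K^{-1}+h^{2m}(1+\|y\|_n)$.

Taking expectations completes the proof. $\square$

Choose an admissible $K\ge\sqrt n$ and $h=n^{-1/(2\gamma+1)}$. Theorems 4.1 and 4.2 then determine the rate, with or without oracle tuning.

**Corollary 4.1.** *For $0\le\alpha\le m$, with infima over admissible pairs,*
$$\inf_{K,\lambda^*}\sup_{f\in\mathcal F_\alpha}\mathbb E\|\hat f-f\|_{L_2(I)}\asymp\sup_{f\in\mathcal F_\alpha}\mathbb E\inf_{K,\lambda^*}\|\hat f-f\|_{L_2(I)}\asymp\begin{cases}n^{-2/5},&m=1,\\n^{-(\alpha+1)/(2\alpha+3)},&m\ge2.\end{cases}$$

## 5 Examples and Discussions

### 5.1 Examples

Table 1 lists worst-case rates on $I$ under the best tuning. Entries written with $O(\cdot)$ are upper bounds, and the others are exact orders.

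**Table 1.** Interior rates for any degree $p\ge1$.

| Global regularity | Monotone, $m=1$ | Monotone, $m\ge2$ | Unconstrained |
|---|---|---|---|
| Bounded ($\alpha=0$) | $n^{-2/5}$ | $n^{-1/3}$ | $O(n^{-2m/(4m+1)})$ |
| Lipschitz ($\alpha=1$) | $n^{-2/5}$ | $n^{-2/5}$ | $O(n^{-2m/(4m+1)})$ |
| Bounded $f''$ ($\alpha=2$) | $O(n^{-2/5})$ | $n^{-3/7}$ | $O(n^{-2m/(4m+1)})$ |

**Example 1.** Let $f=f_0+\frac12\operatorname{sgn}(x-\frac12)$, and use cubic splines with the second-order penalty. The unconstrained fit attains $n^{-4/9}$ on $I$. After the correct monotone constraint is imposed, no admissible tuning does better than $n^{-1/3}$. Lowering the penalty order to one improves the rate to $n^{-2/5}$.

**Example 2.** Suppose $f''$ is bounded on $[0,1]$, as in [10, Theorem 4.2], and $f$ is smoother near $I$. The second-order penalty attains $n^{-3/7}$ over $\mathcal F_2$. No higher penalty order or spline degree improves this worst-case rate.

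### 5.2 Discussions

The infimum in Theorem 4.1 is taken after the data are observed. The bound therefore covers cross-validation and every other rule for selecting an admissible pair, including unpenalized splines. On $I^*$, the least favorable functions equal $f_0\pm a$. After rescaling $f_0$, they satisfy bounds on any prescribed finite number of derivatives there.

These functions have flat pieces in $I$, and for $\alpha>0$ they depend on $n$. The theorem thus does not conflict with limit theory for a fixed smooth function with positive derivative. It concerns the estimator (1), and Theorem 4.2(c) shows that it is not a limitation of the data.

We have not treated degree zero, unequally spaced knots, spatially varying penalties, or monotonicity imposed on the spline itself. The last condition agrees with ordered coefficients for $p\le2$ but is weaker for $p\ge3$.

## 6 Conclusions

Under a penalty of order $m\ge2$, a sharp transition of height $a$ between two plateaus can force an error of order $ah$ at a fixed distance from the transition. For equally spaced knots and $0\le\alpha\le m$, this effect determines the worst-case interior rate $n^{-(\alpha+1)/(2\alpha+3)}$ of the monotone P-spline. The first-order penalty avoids it when the knots are dense. On the classes considered here, a higher-order penalty improves on $n^{-2/5}$ exactly when the global Hölder exponent exceeds one.

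## References

[1] C. de Boor. *A Practical Guide to Splines*. Revised edition, Springer, 2001.

[2] R.A. DeVore. Monotone approximation by splines. *SIAM Journal on Mathematical Analysis*, Vol. 8, pp. 891–905, 1977.

[3] P.H.C. Eilers and B.D. Marx. Flexible smoothing with B-splines and penalties. *Statistical Science*, Vol. 11, pp. 89–121, 1996.

[4] B. Hofner, T. Kneib, and T. Hothorn. A unified framework of constrained regression. arXiv:1403.7118, 2014.

[5] T.M. Lebair and J. Shen. Uniform Lipschitz property of nonnegative derivative constrained B-splines and applications to shape constrained estimation. arXiv:1510.05314, 2015.

[6] E. Mammen and C. Thomas-Agnan. Smoothing splines and shape restrictions. *Scandinavian Journal of Statistics*, Vol. 26, pp. 239–252, 1999.

[7] A.W. Marshall. Discussion on Barlow and van Zwet's paper. In *Nonparametric Techniques in Statistical Inference*, Cambridge University Press, 1970.

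[8] J.A. Nitsche and A.H. Schatz. Interior estimates for Ritz–Galerkin methods. *Mathematics of Computation*, Vol. 28, pp. 937–958, 1974.

[9] J. Pal and M. Woodroofe. Large sample properties of shape restricted regression estimators with smoothness adjustments. *Statistica Sinica*, Vol. 17, pp. 1601–1616, 2007.

[10] J. Shen and X. Wang. Estimation of monotone functions via P-splines: a constrained dynamical optimization approach. *SIAM Journal on Control and Optimization*, Vol. 49, 2011.

[11] L.B. Wahlbin. Local behavior in finite element methods. In *Handbook of Numerical Analysis*, Vol. II, North-Holland, 1991.

[12] L. Wang, X. Fan, H. Li, and J.S. Liu. Monotone cubic B-splines with a neural-network generator. arXiv:2307.01748, 2023.

[13] X. Wang, J. Shen, and D. Ruppert. Local asymptotics of P-spline smoothing. arXiv:0912.1824, 2009.

[14] L. Xiao, Y. Li, T.V. Apanasovich, and D. Ruppert. Local asymptotics of P-splines. arXiv:1201.0708, 2012.
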